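# Expectation constraints versus deadlines: a sharp bound for optimal stopping with sublinear payoffs

Claude

*Autonomous unpublished manuscript*

We ask how much is gained, in stopping a $d$-dimensional Brownian motion started at the origin, if a deadline $\tau\le T$ is relaxed to the constraint $E[\tau]\le T$. For every sublinear payoff, such as an arbitrary norm or the maximum of the coordinates, we prove that the value grows at most by the factor $\sqrt{\pi/2}$, whatever the dimension. We determine all payoffs that attain this factor, and all that attain the smallest possible one. The same method gives the best upper constant under a constraint on $E[\sqrt\tau]$. Both upper bounds extend to the norm of a Wiener process in a separable Banach space.

## Introduction

Let $W$ be a $d$-dimensional Brownian motion. Let $f:\mathbb R^d\to\mathbb R$ be sublinear, that is, convex and positively homogeneous of degree one, and suppose that $f$ is not linear. We compare the values

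$$V(T,x)=\sup_{E[\tau]\le T}E[f(x+W_\tau)],\qquad D(T,x)=\sup_{\tau\le T}E[f(x+W_\tau)]. \tag{0.1}$$

Ankirchner, Klein and Kruse [3] argue that the first constraint is the appropriate one for a stopping rule that is used many times. Among their examples is the Euclidean norm, for which it is optimal to stop on a sphere and $V(T,0)=\sqrt{dT}$. The ratio $V(T,0)/D(T,0)$ is then

$$\kappa_d=\frac{\sqrt d}{E|W_1|}.$$

It equals $\sqrt{\pi/2}\approx1.253$ for $d=1$ and tends to $1$ as $d\to\infty$.

What can the ratio be for other payoffs? For a general norm, $V$ is governed by a $d$-dimensional free boundary problem, and one might expect a payoff with many edges to reward adaptive stopping much more. We show that the example of [3] supplies both extreme cases:

$$\kappa_d\,D(T,0)\ \le\ V(T,0)\ \le\ \sqrt{\pi/2}\;D(T,0). \tag{0.2}$$

Up to a linear term and a positive factor, equality holds on the left only for $f(x)=|x|$, and on the right only for $f(x)=|e\cdot x|$ with a unit vector $e$. The left inequality is elementary. The right one is our main result. It says that waiting until the fixed time $\pi T/2$ is at least as good as every stopping rule of mean duration $T$.

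We also prove that, whenever $E[\sqrt\tau]<\infty$,

$$E[f(W_\tau)]\le\gamma\sqrt{\pi/2}\;E[f(W_1)]\,E[\sqrt\tau]. \tag{0.3}$$

Here $\gamma\approx1.307$ is the positive root of

$$\gamma\int_0^\gamma e^{z^2/2}dz=e^{\gamma^2/2}, \tag{0.4}$$

and the constant $\gamma\sqrt{\pi/2}\approx1.638$ is optimal.

The proof of (0.2) starts from the state variable introduced in [3], the conditional expectation of the remaining time. For a sublinear payoff it is a multiple of $v-x\cdot\nabla v$, where $v$ is the value function of the Lagrangian problem. Since $v$ is convex, the diffusion coefficient $\alpha$ of this variable satisfies $|\alpha_t+W_t|\le|W_t|$. We integrate this inequality against Gaussian measures of all variances, with weights chosen so that nothing is lost in dimension one. No regularity of the free boundary is needed.

The literature on expectation constraints is mostly concerned with characterizing the value. Kennedy [9] uses Lagrange multipliers, [3] and Bayraktar and Yao [4] develop dynamic programming, and Ankirchner, Kazi-Tani, Klein and Kruse [2] reduce one-dimensional problems to laws with three atoms. Ke, Tang, Villas-Boas and Zhang [8] study the Lagrangian problem for $f(x)=\max\{x_1,\dots,x_d,0\}$. They use dilations to show that its continuation region is star-shaped, and Lemma 3.1 below uses the same symmetry.

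For Hilbert norms, the upper bound in (0.2) follows easily from Wald's identity. For arbitrary norms, the closest result we know is that of Klass [10], who bounds randomly stopped sums in a Banach space by their decoupled versions, with universal but non-optimal constants. Gaussian smoothing, as used in online learning [1], gives the constant $\sqrt2$ in (0.2); see Remark 4.4. For $f(x)=|x|$ on the line, (0.3) is a theorem of Davis [5], and self-similar supersolutions like ours appear there and in [6]. Harvey, Liaw and Portella [7] study the growth in $d$ of a related constant for the maximum norm. Finally, Latała and Oleszkiewicz [11] show that dimension one is extremal for moment comparisons of norms of Gaussian vectors. Our results are of the same kind, but $W_\tau$ is not Gaussian, we assume no symmetry, and the proof is different.

Section 1 fixes the setting. In Section 2 we construct solutions of two free boundary problems, and in Section 3 we prove the main estimate for them. Section 4 turns this estimate into martingale inequalities, including (0.3). Section 5 proves (0.2) with its cases of equality. Section 6 contains examples, two of which show the limits of the results.

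## 1 Optimal stopping with sublinear payoffs

Unless stated otherwise, stopping times refer to the augmented natural filtration of $W$.

**Standing Assumption.** The function $f:\mathbb R^d\to\mathbb R$ is sublinear and not linear.

We write $\ell$ for the Lipschitz constant of $f$ and put

$$m=E[f(W_1)],\qquad \nu=V(1,0).$$

The function $f(x)+f(-x)$ is non-negative and does not vanish identically, so $m>0$. Also $m\le\nu\le\ell\sqrt d$, because $E|W_\tau|^2=dE[\tau]$ for integrable $\tau$. We call $f$ *one-dimensional* if

$$f(x)=k\cdot x+r|e\cdot x|$$

for some $k\in\mathbb R^d$, $r>0$ and unit vector $e$.

Since $f(x+W_t)$ is a submartingale, $D(T,x)=E[f(x+W_T)]$. Brownian scaling gives

$$D(T,0)=m\sqrt T,\qquad V(T,0)=\nu\sqrt T. \tag{1.1}$$

For $\lambda>0$, the Lagrangian value function

$$w(\lambda,x)=\sup_{E[\tau]<\infty}E[f(x+W_\tau)-\lambda\tau]$$

therefore satisfies

$$w(\lambda,0)=\sup_{T\ge0}\big(\nu\sqrt T-\lambda T\big)=\frac{\nu^2}{4\lambda}. \tag{1.2}$$

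We will often use the following fact. If $u$ is convex and $u-f$ is bounded above, then

$$u(x+y)\le u(x)+f(y),\qquad x,y\in\mathbb R^d. \tag{1.3}$$

Indeed, $(u(x+ry)-u(x))/r$ is non-decreasing in $r>0$, and its limit as $r\to\infty$ is at most $f(y)$. In particular, $u$ is $\ell$-Lipschitz, and $y\cdot\nabla u(x)\le f(y)$ wherever $u$ is differentiable.

## 2 Two free boundary problems

We treat the two inequalities together. The parameter $\beta=0$ corresponds to (0.2), and $\beta=1$ to (0.3). Let

$$L=\Delta-\beta\,x\cdot\nabla .$$

**Definition 2.1.** Let $\beta\in\{0,1\}$ and $c>0$. A *$(\beta,c)$-profile* is a convex function $v\in\mathcal C^1(\mathbb R^d)$ with locally Lipschitz gradient such that

1. $v-f$ is non-negative and bounded;
2. $v(0)>0$ and $\beta v(0)<c$;
3. $Lv+\beta v\le c$ almost everywhere, with equality almost everywhere on $\{v>f\}$.

To construct profiles, let $Z^x$ solve $dZ_t=-\frac\beta2Z_t\,dt+dW_t$ with $Z_0=x$. Thus $Z^x_t=e^{-\beta t/2}x+Z^0_t$. For $B\ge0$, let $\mathcal K_B$ be the set of convex functions $u$ with $f\le u\le f+B$. For $u\in\mathcal K_B$ define

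$$S_cu(x)=\sup_{E[\tau]<\infty}E\left[\int_0^\tau e^{-\beta t/2}\Big(\beta u(Z^x_t)-\frac c2\Big)dt+e^{-\beta\tau/2}f(Z^x_\tau)\right]. \tag{2.1}$$

If $\beta=1$, we also allow $c=0$ in (2.1).

**Lemma 2.2.** *The function $v=S_cu$ is finite and convex, and $f\le v\le f+v(0)$. It has a locally Lipschitz gradient and satisfies*

$$Lv-\beta v+2\beta u\le c\quad\text{a.e.}, \tag{2.2}$$

*with equality a.e. on $\{v>f\}$. If $\beta=1$, there is a constant $C_0$, depending only on $d$ and $\ell$, such that*

$$v(0)\le(2B-c)^++C_0. \tag{2.3}$$

*Proof.* For $\beta=0$ we have $v=w(c/2,\cdot)$, so $v(0)$ is finite by (1.2). For $\beta=1$, integration by parts gives $|Z^0_t|\le2\max_{s\le t}|W_s|$. Hence

$$C_0=\ell\,E\left[\int_0^\infty e^{-t/2}|Z_t^0|\,dt+\sup_{t\ge0}e^{-t/2}|Z^0_t|\right]$$

is finite, and (2.3) follows from $u(x)\le\ell|x|+B$.

For a fixed $\tau$, let $J_\tau(x)$ denote the expectation in (2.1). It is convex in $x$, since $Z^x$ is affine in $x$. From (1.3) and the identity $\int_0^\tau\beta e^{-\beta t}dt+e^{-\beta\tau}=1$ we obtain

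$$J_\tau(x+y)\le J_\tau(x)+f(y).$$

So $v$ is finite, convex and $\ell$-Lipschitz, and $v\le f+v(0)$. The choice $\tau=0$ gives $v\ge f$.

The functions $J_\tau$ are uniformly Lipschitz, so the dynamic programming principle holds without any selection argument. It implies in the standard way that $v$ is a viscosity solution of

$$\min\{c-Lv+\beta v-2\beta u,\ v-f\}=0; \tag{2.4}$$

see [12, Section 5.2] and, for the undiscounted case, [8, Section 2].

Since $v$ is Lipschitz, (2.4) shows that on every ball $\Delta v\le C$ in the viscosity sense, for some constant $C$. This means that $v-C|x|^2/(2d)$ is superharmonic there, so the bound also holds in the sense of distributions. By convexity, the distributional Hessian of $v$ is a measure with values in the positive semidefinite matrices. Its trace has a locally bounded density, and hence so do all its entries. Thus $\nabla v$ is locally Lipschitz. Consequently $v$ is twice differentiable almost everywhere, and (2.4) holds pointwise wherever this is the case. □

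Lemma 2.2 and (1.2) settle the case $\beta=0$.

**Corollary 2.3.** *For every $c>0$, the function $v=w(c/2,\cdot)$ is a $(0,c)$-profile with $v(0)=\nu^2/(2c)$.*

For $\beta=1$, the zeroth order term in Definition 2.1 has the wrong sign for a maximum principle. We therefore treat $c$ as an unknown and prescribe the ratio $v(0)/c$.

**Proposition 2.4.** *For every $\eta\in(0,1)$ there exist $c>0$ and a $(1,c)$-profile $v$ with $v(0)=\eta c$.*

*Proof.* Let $\beta=1$ and $B=C_0/(1-\eta)$. The set $\mathcal K_B$ is convex. By (1.3) and the Arzelà–Ascoli theorem, it is compact for locally uniform convergence. For $u,u'\in\mathcal K_B$ and $c,c'\ge0$ we have

$$|S_cu(x)-S_{c'}u'(x)|\le|c-c'|+E\left[\int_0^\infty e^{-t/2}|u-u'|(Z^x_t)\,dt\right]. \tag{2.5}$$

The map $c\mapsto S_cu(0)$ is continuous and non-increasing. It is positive at $c=0$, as one sees by taking $\tau=1$ and using $u\ge f$ and $m>0$. Hence there is a unique $c(u)>0$ with $S_{c(u)}u(0)=\eta c(u)$. Put $\Phi(u)=S_{c(u)}u$.

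We claim that $\Phi$ maps $\mathcal K_B$ into itself. By Lemma 2.2, it suffices to show that $\eta c(u)\le B$. If $c(u)\ge2B$, then (2.3) gives $\eta c(u)\le C_0\le B$. Otherwise (2.3) gives

$$\eta c(u)\le\frac{\eta(2B+C_0)}{1+\eta}\le B.$$

The function $c\mapsto S_cu(0)-\eta c$ decreases at rate at least $\eta$. So (2.5) implies

$$\eta|c(u)-c(u')|\le E\left[\int_0^\infty e^{-t/2}|u-u'|(Z^0_t)\,dt\right].$$

Let $u_n\to u$ in $\mathcal K_B$. The last bound, (2.5) and dominated convergence show that $\Phi(u_n)\to\Phi(u)$ pointwise. The convergence is locally uniform, since all these functions are $\ell$-Lipschitz. Thus $\Phi$ is continuous, and the Schauder–Tychonoff theorem provides a fixed point $v$. With $u=v$, (2.2) becomes condition 3 of Definition 2.1. Conditions 1 and 2 hold by construction. □

## 3 Dimension one is extremal

Throughout this section $v$ is a $(\beta,c)$-profile. We set

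$$a=v(0),\qquad \mathcal O=\{v>f\},\qquad \psi(x)=v(x)-x\cdot\nabla v(x),\qquad \theta(y)=c-\beta y.$$

Note that $\theta>0$ on $[0,a]$. On the open set $\mathcal O$, the function $v$ solves the elliptic equation $Lv+\beta v=c$, so it is real analytic there. Its Hessian $\Gamma$ is positive semidefinite, and the equation reads $\operatorname{tr}\Gamma=\theta(\psi)$. On $\mathcal O$ we define

$$R=x\cdot\Gamma x,\qquad Q=\theta(\psi)R-|\Gamma x|^2,$$

and outside $\mathcal O$ we put $R=Q=0$. If $\Gamma$ has eigenvalues $h_i\ge0$ and $x$ has coordinates $x_i$ in an orthonormal eigenbasis, then

$$Q=\sum_ih_i(\operatorname{tr}\Gamma-h_i)\,x_i^2\ \ge\ 0. \tag{3.1}$$

**Lemma 3.1.**

1. *We have $0\le\psi\le a=\psi(0)$ and $\{\psi>0\}=\mathcal O$. The set $\mathcal O$ is star-shaped with respect to $0$.*
2. *On $\mathcal O$ we have $|\nabla\psi|\le c|x|$, $\ 0\le R\le c|x|^2$ and*
$$x\cdot\nabla\psi=-R,\qquad|\nabla\psi|^2=\theta(\psi)R-Q,\qquad\Delta\psi=-\theta(\psi)-\beta R. \tag{3.2}$$
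3. *With $\rho(t)=E[R(W_t)]/(2t)$,*
$$m=\int_0^\infty\frac{\rho(t)}{\sqrt t}\,dt. \tag{3.3}$$

*Proof.* 1. Convexity gives $\psi\le v(0)$, and (1.3) gives $\psi\ge v-f\ge0$. In particular $\psi>0$ on $\mathcal O$. If $v(x)=f(x)$, then the non-negative function $r\mapsto v(rx)-rf(x)$ on $(0,\infty)$ vanishes at $r=1$. Its derivative vanishes there as well, which means $\psi(x)=0$.

For $\chi(r)=v(rx)$ we have $\psi(rx)=\chi(r)-r\chi'(r)$, and hence

$$\frac{d}{dr}\psi(rx)=-r\chi''(r)\le0\quad\text{for a.e. }r>0. \tag{3.4}$$

Thus $\mathcal O$ is star-shaped.

2. Differentiation gives $\nabla\psi=-\Gamma x$ and $\Delta\psi=-\Delta v-x\cdot\nabla\Delta v$. The claims follow from $\Delta v=c-\beta\psi\le c$ and $\Gamma\ge0$.

3. By parts 1 and 2, the derivative in (3.4) equals $-R(rx)/r$ for a.e. $r>0$. Moreover, $\chi'(r)=(v(rx)-\psi(rx))/r\to f(x)$ as $r\to\infty$, because $v-f$ and $\psi$ are bounded. Therefore

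$$f(x)-x\cdot\nabla v(0)=\int_0^\infty\chi''(r)\,dr=\int_0^\infty\frac{R(rx)}{r^2}\,dr.$$

Insert $x=W_1$, take expectations and substitute $t=r^2$. □

**Remark 3.2.** Let $\beta=0$ and $p=2\psi/c$. Then $p$ is bounded and continuous, vanishes outside $\mathcal O$, and satisfies $\frac12\Delta p=-1$ in $\mathcal O$. So $p$ is the expected exit time from $\mathcal O$. Before the exit, $p(W_t)$ is the expected remaining time used in [3], and its diffusion coefficient is $\alpha_t=\nabla p(W_t)$. Inequality (3.1) is equivalent to $|\alpha_t+W_t|\le|W_t|$. For the Euclidean norm, $\alpha_t=-2W_t/d$.

In what follows, $E_t[F]$ stands for $E[F(W_t)]$.

**Lemma 3.3.** *Let $g\in\mathcal C^1([0,a])$ with $g(0)=0$, and let $q=\theta g$. Then for all $t>0$*

$$E_t\left[\Big(q'(\psi)+\frac{g(\psi)}t\Big)R\right]-E_t[q(\psi)]=E_t[g'(\psi)Q]. \tag{3.5}$$

*Proof.* Suppose first that $g$ vanishes near $0$. Then the vector field $F=g(\psi)\nabla\psi$, extended by zero outside $\mathcal O$, is of class $\mathcal C^1$ on $\mathbb R^d$. By (3.2) and $q'=\theta g'-\beta g$,

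$$\operatorname{div}F=q'(\psi)R-q(\psi)-g'(\psi)Q,\qquad x\cdot F=-g(\psi)R.$$

Both $F$ and $\operatorname{div}F$ grow at most polynomially. Gaussian integration by parts gives $E_t[\operatorname{div}F]=E_t[x\cdot F]/t$, which is (3.5).

For general $g$, apply this to $g_n(y)=g(y)\zeta(ny)$, where $\zeta$ is smooth, vanishes near $0$ and equals $1$ on $[1,\infty)$. Since $g(0)=0$, the functions $g_n$ and $g_n'$ are uniformly bounded. They converge to $g$ and $g'$ on $(0,a]$. All integrands in (3.5) vanish on $\{\psi=0\}$, so dominated convergence completes the proof. □

We can now prove the main estimate.

**Proposition 3.4.** *Let $\Lambda(y)=\int_y^a dz/\theta(z)$. Then*

$$m\ \ge\ \frac1{\sqrt\pi}\int_0^a\frac{dy}{\sqrt{\Lambda(y)}}. \tag{3.6}$$

*The inequality is strict unless $f$ is one-dimensional.*

*Proof.* 1. *Choice of the test functions.* For $s>0$ and $y\in[0,a]$ define

$$q_s(y)=\int_0^y\exp\Big(-\frac1s\int_z^y\frac{d\xi}{\theta(\xi)}\Big)dz,\qquad g_s=\frac{q_s}\theta.$$

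Then $g_s(0)=0$ and

$$q_s'+\frac{g_s}s=1. \tag{3.7}$$

The function $n=\theta g_s'=1+(\beta-1/s)g_s$ solves the linear equation $n'=(\beta-1/s)n/\theta$ with $n(0)=1$. Hence $g_s'>0$ on $[0,a]$. By (3.1),

$$\delta(s,t):=E_t[g_s'(\psi)Q]\ge0.$$

2. *Integration over the variance.* Fix $s$ and let $A(t)=E_t[q_s(\psi)]=E[q_s(\psi(\sqrt t\,W_1))]$. By Lemma 3.1, $A$ is Lipschitz on $[0,\infty)$, with $A(0)=q_s(a)$ and

$$A'(t)=-\frac1{2t}E_t[q_s'(\psi)R].$$

From (3.7) we get

$$q_s'+\frac{g_s}t=\frac st-\frac{s-t}t\,q_s'.$$

So (3.5) becomes

$$2s\rho(t)+2(s-t)A'(t)-A(t)=\delta(s,t).$$

For $t<s$, division by $2\sqrt{s-t}$ gives

$$\frac{s\,\rho(t)}{\sqrt{s-t}}+\frac d{dt}\Big(\sqrt{s-t}\,A(t)\Big)=\frac{\delta(s,t)}{2\sqrt{s-t}}.$$

Integrating over $t\in(0,s)$, we find

$$s\int_0^s\frac{\rho(t)}{\sqrt{s-t}}\,dt=\sqrt s\,q_s(a)+\int_0^s\frac{\delta(s,t)}{2\sqrt{s-t}}\,dt. \tag{3.8}$$

3. *Integration over $s$.* We multiply (3.8) by $s^{-2}$ and integrate over $(0,\infty)$. All terms are non-negative, so the order of integration may be changed. Note that $q_s(a)=\int_0^ae^{-\Lambda(y)/s}dy$ and

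$$\int_t^\infty\frac{ds}{s\sqrt{s-t}}=\frac\pi{\sqrt t},\qquad\int_0^\infty s^{-3/2}e^{-\Lambda/s}ds=\sqrt{\frac\pi\Lambda}.$$

Together with (3.3) this yields the identity

$$\pi m=\sqrt\pi\int_0^a\frac{dy}{\sqrt{\Lambda(y)}}+\int_0^\infty\!\!\int_0^s\frac{\delta(s,t)}{2s^2\sqrt{s-t}}\,dt\,ds, \tag{3.9}$$

and (3.6) follows.

4. *The case of equality.* Suppose that equality holds in (3.6). Since $g_s'>0$ and $Q$ is continuous on $\mathcal O$, (3.9) forces $Q=0$ on $\mathcal O$.

The open set $\mathcal O'=\{x\in\mathcal O:\Gamma(x)x\ne0\}$ is not empty, because $\nabla\psi=-\Gamma x$ and $\Delta\psi(0)=-\theta(a)\neq0$. At a point of $\mathcal O'$, some product $h_ix_i$ in (3.1) is non-zero, and so $h_i=\operatorname{tr}\Gamma$. Thus $P=\Gamma/\operatorname{tr}\Gamma$ is an orthogonal projection of rank one at every point of $\mathcal O'$. In particular, $\sum_{i,j}P_{ij}^2=1$ there.

Differentiating $Lv+\beta v=c$ twice gives $L\Gamma_{ij}=\beta\Gamma_{ij}$ on $\mathcal O$, and $\operatorname{tr}\Gamma$ solves the same equation. Hence $\tilde LP_{ij}=0$, where $\tilde L=L+2\nabla(\log\operatorname{tr}\Gamma)\cdot\nabla$. On $\mathcal O'$ we obtain

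$$0=\tilde L\sum_{i,j}P_{ij}^2=2\sum_{i,j}|\nabla P_{ij}|^2.$$

Since $P$ is analytic and $\mathcal O$ is connected, $P=ee^\top$ on all of $\mathcal O$ for a fixed unit vector $e$.

Let $k=\nabla v(0)$. Near the origin we then have $v(x)=k\cdot x+\phi(e\cdot x)$, where

$$\phi''=c-\beta(\phi-z\phi'),\qquad\phi(0)=a,\quad\phi'(0)=0.$$

The solution of this linear equation is entire and even. By analyticity, the representation of $v$ holds throughout $\mathcal O$. Thus $\psi(x)=j(e\cdot x)$ on $\mathcal O$, where $j=\phi-z\phi'$.

We have $j(0)=a$ and $j'=-z(c-\beta j)$. As $c>\beta a$, the even function $j$ decreases strictly on $[0,\infty)$ and has a zero $b>0$. By Lemma 3.1, $\mathcal O$ is a non-empty, open and relatively closed subset of the slab $\{|e\cdot x|<b\}$, so it equals the slab. On the boundary of the slab, $f(x)=v(x)=k\cdot x+\phi(b)$. By homogeneity and continuity,

$$f(x)=k\cdot x+\frac{\phi(b)}b|e\cdot x|,\qquad x\in\mathbb R^d,$$

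where $\phi(b)\ge a>0$. So $f$ is one-dimensional. □

## 4 Verification

Profiles are convex, and therefore they control more than Brownian motion. On any filtered probability space satisfying the usual conditions, let $X$ be a continuous $\mathbb R^d$-valued local martingale with $X_0=0$. Let $H$ be a continuous, adapted, non-decreasing cost process with $H_0=0$. We assume that

$$t\mapsto H_tI-\langle X\rangle_t\quad\text{is non-decreasing in the order of symmetric matrices.} \tag{4.1}$$

The basic example is $X=W$ and $H_t=t$.

**Theorem 4.1.** *Assume (4.1). For every finite stopping time $\tau$ with $E[\sqrt{H_\tau}]<\infty$,*

$$E[f(X_\tau)]\le\sqrt{\pi/2}\;m\,\sqrt{E[H_\tau]} \tag{4.2}$$

*and*

$$E[f(X_\tau)]\le\gamma\sqrt{\pi/2}\;m\,E\big[\sqrt{H_\tau}\big]. \tag{4.3}$$

*If $f$ is one-dimensional, then neither constant can be lowered, even for $X=W$ and $H_t=t$. For every other $f$, both inequalities hold with strictly smaller constants that depend only on $f$.*

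*Proof.* 1. *Supersolutions.* Let $v$ be a $(\beta,c)$-profile. For $t>0$ put

$$N(t,x)=\begin{cases}v(x)-ct/2,&\beta=0,\\ \sqrt t\,\big(v(x/\sqrt t)-c\big),&\beta=1.\end{cases}$$

Then $N$ is convex in $x$. Moreover, $\partial_tN+\frac12\Delta N\le0$ almost everywhere, and hence in the sense of distributions. For $\beta=1$ this is because the left-hand side equals $(Lv+v-c)(x/\sqrt t)/(2\sqrt t)$. Both properties are preserved under mollification in $(t,x)$.

Fix $\varepsilon>0$ and let $\tau_n=\tau\wedge n\wedge\inf\{t:|X_t|+H_t\ge n\}$. Let $\tilde N$ be a mollification of $N$ with radius smaller than $\varepsilon$. By convexity and (4.1),

$$\operatorname{tr}\big(D_x^2\tilde N\,d\langle X\rangle\big)\le\Delta\tilde N\,dH.$$

Itô's formula thus shows that $\tilde N(\varepsilon+H_{t\wedge\tau_n},X_{t\wedge\tau_n})$ is a supermartingale. Letting the radius tend to zero, we get

$$E[N(\varepsilon+H_{\tau_n},X_{\tau_n})]\le N(\varepsilon,0).$$

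The Burkholder–Davis–Gundy inequality shows that $\sup_{t\le\tau}|X_t|$ is integrable. We use $v\ge f$, let $n\to\infty$ and then let $\varepsilon\to0$. This gives

$$E[f(X_\tau)]\le\begin{cases}v(0)+\frac c2E[H_\tau],&\beta=0,\\ c\,E[\sqrt{H_\tau}],&\beta=1.\end{cases} \tag{4.4}$$

2. *Proof of (4.2).* Take the profiles of Corollary 2.3, for which $a=\nu^2/(2c)$. Taking the infimum over $c$ in (4.4) gives $E[f(X_\tau)]\le\nu\sqrt{E[H_\tau]}$. Here $\Lambda(y)=(a-y)/c$, so (3.6) reads

$$m\ge2\sqrt{ac/\pi}=\sqrt{2/\pi}\;\nu. \tag{4.5}$$

3. *Proof of (4.3).* Take the profile of Proposition 2.4 with $\eta=1-e^{-\gamma^2/2}$. Then $c-a=ce^{-\gamma^2/2}$ and $\Lambda(y)=\log\frac{c-y}{c-a}$. We substitute $\Lambda(y)=z^2/2$ in (3.6) and use (0.4):

$$m\ge\sqrt{2/\pi}\;c\,e^{-\gamma^2/2}\int_0^\gamma e^{z^2/2}dz=\sqrt{2/\pi}\;\frac c\gamma. \tag{4.6}$$

Together with (4.4) this proves (4.3).

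4. *Sharpness.* If $f$ is not one-dimensional, then (4.5) and (4.6) are strict by Proposition 3.4.

Now let $f(x)=k\cdot x+r|e\cdot x|$, so that $\sqrt{\pi/2}\,m=r$. If $E[\sqrt\tau]<\infty$, then $E[W_\tau]=0$ and hence $E[f(W_\tau)]=rE|e\cdot W_\tau|$. The first time at which $|e\cdot W|$ reaches $\sqrt T$ has mean $T$ and gives equality in (4.2). By Davis' theorem [5], $\gamma$ is the smallest constant such that a real Brownian motion $B$ satisfies $E|B_\tau|\le\gamma E[\sqrt\tau]$ for all stopping times. So (4.3) is sharp as well. □

The theorem applies to state-dependent costs of the kind considered in [3].

**Corollary 4.2.** *Let $X^x$ solve $dX_t=\sigma(X_t)\,dW_t$ with $X_0=x$, where $\sigma:\mathbb R^d\to\mathbb R^{d\times d}$ is Lipschitz. Let $h$ be a locally bounded Borel function with $\sigma\sigma^\top\le hI$. Then every finite stopping time with $E[\int_0^\tau h(X^x_t)\,dt]\le T$ satisfies*

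$$E[f(X^x_\tau)]\le f(x)+m\sqrt{\pi T/2}.$$

*Proof.* Apply (4.2) to $X^x-x$ and use the subadditivity of $f$. □

Since the constants do not depend on $d$, we can also pass to infinite dimensions.

**Corollary 4.3.** *Let $Y$ be a centered Wiener process with respect to some filtration, with values in a separable real Banach space. For every finite stopping time $\tau$,*

$$E\|Y_\tau\|\le\sqrt{\pi/2}\;E\|Y_1\|\;\min\Big\{\sqrt{E[\tau]},\ \gamma E[\sqrt\tau]\Big\}.$$

*In particular, if $\tilde Y$ is a copy of $Y$ independent of $\tau$, then $E\|Y_\tau\|\le\gamma\sqrt{\pi/2}\,E\|\tilde Y_\tau\|$. The constants are optimal already on the real line.*

*Proof.* We may assume that $E[\sqrt\tau]<\infty$. Choose continuous linear functionals $\varphi_1=0,\varphi_2,\dots$ with $\|y\|=\sup_i\varphi_i(y)$. Unless it vanishes, the process $(\varphi_i(Y))_{i\le n}$ is an injective linear image of a standard finite-dimensional Brownian motion in the same filtration. So $\max_{i\le n}\varphi_i(Y)$ is a non-negative sublinear function of that Brownian motion. Apply Theorem 4.1 and let $n\to\infty$ by monotone convergence. Finally, $E\|\tilde Y_\tau\|=E[\sqrt\tau]\,E\|Y_1\|$ by scaling. □

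**Remark 4.4.** A non-optimal constant in (4.2) is much easier to obtain. The Gaussian smoothing $u(x)=E[f(x+rW_1)]$ satisfies $u\ge f$, $u(0)=rm$ and

$$\Delta u(x)=\frac1rE[W_1\cdot\nabla f(x+rW_1)]\le\frac mr.$$

Hence $V(T,0)\le\inf_{r>0}\big(rm+mT/(2r)\big)=\sqrt2\,m\sqrt T$.

## 5 The gain from an expectation constraint

We return to the two problems in (0.1).

**Theorem 5.1.** *Let $f:\mathbb R^d\to\mathbb R$ be sublinear and not linear, and let $T>0$. Then*

$$\kappa_d\le\frac{V(T,0)}{D(T,0)}\le\sqrt{\frac\pi2}.$$

1. *Equality holds on the right if and only if $f$ is one-dimensional.*
2. *Equality holds on the left if and only if $f(x)=k\cdot x+r|x|$ for some $k\in\mathbb R^d$ and $r>0$.*

*Proof.* By (1.1) the ratio equals $\nu/m$. The upper bound and statement 1 are therefore contained in Theorem 4.1.

Let $\tau^*$ be the exit time of $W$ from the ball $U$ of radius $\sqrt d$ around $0$. Then $E[\tau^*]=1$, and $W_{\tau^*}$ is uniformly distributed on $\partial U$. Since $|W_1|$ and $W_1/|W_1|$ are independent, $E[f(W_{\tau^*})]=\kappa_dm$. This proves the lower bound.

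If $f(x)=k\cdot x+r|x|$ and $E[\tau]\le1$, then $E[f(W_\tau)]\le r\sqrt d=\kappa_dm$ by the Cauchy–Schwarz inequality, as in [3, Example 5.4]. So equality holds on the left.

Conversely, suppose that $\nu=\kappa_dm$. Let $v$ be the profile of Corollary 2.3 with $c=\nu$. Then

$$v(0)=\frac c2=E\Big[f(W_{\tau^*})-\frac c2\tau^*\Big].$$

Dynkin's formula extends to $v$ by mollification, and it gives

$$E[(v-f)(W_{\tau^*})]+\frac12E\left[\int_0^{\tau^*}(c-\Delta v)(W_t)\,dt\right]=0.$$

Both integrands are non-negative, and the Green function of $U$ is positive. Hence $v=f$ on $\partial U$ and $\Delta v=c$ in $U$. It follows that $\Delta\psi=-c$ in $U$ and, by Lemma 3.1, that $\psi=0$ on $\partial U$. Thus $\psi(x)=\frac c2(1-|x|^2/d)$ in $U$.

The function $u(x)=v(x)-\frac c2(1+|x|^2/d)$ therefore satisfies $u=x\cdot\nabla u$ in $U$. So $u(rx)/r$ is constant in $r\in(0,1]$, which gives $u(x)=\nabla v(0)\cdot x$. On $\partial U$ we obtain $f(x)=\nabla v(0)\cdot x+c$, and statement 2 follows by homogeneity. □

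By (1.2), the theorem has an equivalent form for a running cost.

**Corollary 5.2.** *For every $\lambda>0$,*

$$\sup_{t\ge0}E[f(W_t)-\lambda t]=\frac{m^2}{4\lambda}\ \ge\ \frac2\pi\,w(\lambda,0),$$

*with equality if and only if $f$ is one-dimensional.*

## 6 Examples

### 6.1 Choosing the best of several alternatives

In the parallel search problem of [8], the estimated values of $d$ alternatives move as Brownian motions. Observing them costs $\lambda$ per unit of time, and on stopping one takes the best alternative or an outside option worth zero. We allow arbitrary correlations by letting the values be $\sigma W_t$ with a matrix $\sigma\neq0$. The payoff is

$$f(x)=\max\{(\sigma x)_1,\dots,(\sigma x)_d,0\}.$$

If all values start at zero, Theorem 5.1 and (1.2) give

$$\frac{\kappa_d^2m^2}{4\lambda}\le w(\lambda,0)\le\frac{\pi m^2}{8\lambda}.$$

Observing for the fixed time $m^2/(4\lambda^2)$ earns at least the fraction $2/\pi\approx0.637$ of the optimal net reward. This holds for every number of alternatives and every covariance. For $d=1$ and $\sigma=1$, both bounds equal $1/(16\lambda)$, in agreement with the explicit solution in [8].

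### 6.2 Homogeneity and the starting point

Let $d=1$ and $f(x)=x^+$, and start at $-r$ with $r>0$. The exit time of $W$ from $(-1/(2r),2r)$ has mean $1$, and the upper endpoint is reached with probability $1/(1+4r^2)$. Hence

$$V(1,-r)\ge\frac r{1+4r^2},\qquad D(1,-r)=E[(W_1-r)^+]\le e^{-r^2/2}.$$

The ratio is unbounded in $r$. So Theorem 5.1 does not extend to all starting points, although the additive bound of Corollary 4.2 does. Equivalently, the theorem fails at the origin for the convex, non-homogeneous payoffs $(x-r)^+$.

### 6.3 Convexity

Let $d=2$ and $f_n(x)=(|x_1|-n|x_2|)^+$. These payoffs are non-negative and positively homogeneous, but not convex. We have $E[f_n(W_1)]\to0$ as $n\to\infty$. On the other hand, the stopping time $\tau=\inf\{t\ge\frac12:W^2_t=0\}\wedge1$ satisfies

$$E[f_n(W_\tau)]\ge E\big[|W^1_\tau|\mathbb 1_{\{\tau<1\}}\big]>0$$

for all $n$. Without convexity, therefore, (4.2) and (4.3) do not hold with any universal constant.

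## References

[1] J. Abernethy, C. Lee, A. Sinha, and A. Tewari. Online linear optimization via smoothing. In *Proceedings of the 27th Conference on Learning Theory*, 2014.

[2] S. Ankirchner, N. Kazi-Tani, M. Klein, and T. Kruse. Stopping with expectation constraints: 3 points suffice. *Electron. J. Probab.*, 24, 2019.

[3] S. Ankirchner, M. Klein, and T. Kruse. A verification theorem for optimal stopping problems with expectation constraints. *Appl. Math. Optim.*, 79:145–177, 2019. Numbering refers to the preprint of November 16, 2015.

[4] E. Bayraktar and S. Yao. Dynamic programming principles for optimal stopping with expectation constraint. arXiv:1708.02192.

[5] B. Davis. On the $L^p$ norms of stochastic integrals and other martingales. *Duke Math. J.*, 43(4):697–704, 1976.

[6] N. J. A. Harvey, C. Liaw, E. Perkins, and S. Randhawa. Optimal anytime regret with two experts. arXiv:2002.08994.

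[7] N. J. A. Harvey, C. Liaw, and V. S. Portella. On the expected infinity-norm of high-dimensional martingales. Preprint.

[8] T. T. Ke, W. Tang, J. M. Villas-Boas, and Y. Zhang. Parallel search for information. arXiv:1905.06485.

[9] D. P. Kennedy. On a constrained optimal stopping problem. *J. Appl. Probab.*, 19(3):631–641, 1982.

[10] M. J. Klass. A best possible improvement of Wald's equation. *Ann. Probab.*, 16(2):840–853, 1988.

[11] R. Latała and K. Oleszkiewicz. Gaussian measures of dilatations of convex symmetric sets. *Ann. Probab.*, 27(4):1922–1938, 1999.

[12] H. Pham. *Continuous-time stochastic control and optimization with financial applications*. Springer, 2009.
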